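# Approximate Value Equivalence Beyond the Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is approximately value equivalent (AVE) to an environment if their $k$-step Bellman operators nearly agree on a set of test functions. Grimm, Barreto and Singh bounded the loss from planning with such a model by how well combinations of the test functions approximate every value function, uniformly over states. We show that, in finite discounted MDPs, uniform approximation can be replaced by a one-sided, averaged quantity that we call a bracket gap. The resulting bound has the same hypothesis, is never larger, and can hold with equality at every order. It can vanish when the test functions do not approximate any value function.

We apply it to environments with $n$ states in which every deterministic policy has values of range at most one and $k$-step transitions concentrated on $b$ states. Here $O(b\log(en/b))$ random test functions, chosen without knowledge of the environment, remove the approximation term up to the probability of leaving those $b$ states. When $n$ is large enough relative to $k$, $b$ and the number of test functions, and the tolerance is at most one, we prove a lower bound that matches this guarantee up to a universal constant. It covers all choices of equally many test functions with values in $[-1,1]$, fixed in advance.

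## 1 Introduction

An agent with limited capacity cannot model everything about its environment. The value equivalence principle (Grimm et al., 2020, 2021) asks only that a model reproduce the environment's Bellman updates for chosen policies and functions. Grimm et al. (2022) allowed these updates to differ by a tolerance $\epsilon$ and proved a planning guarantee for every model that meets it. Their guarantee has two terms. One is proportional to $\epsilon$. The other is the uniform distance from the environment's value functions to a span of the test functions.

The second term suggests that an agent must nearly know the value functions before it can choose good test functions. In this paper we show that this is often unnecessary. The span appears because Bellman operators are affine. They are also monotone, so a model's prediction for a function is trapped between its predictions for any two functions that bracket it. The bracket needs to be narrow only on average over the states reached next, and each starting state may use a different bracket.

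Our contributions are as follows.

- We replace uniform approximation in the main theorem of Grimm et al. (2022) by bracket gaps, keeping the hypothesis and the planner (Theorem 1). With a pessimistic planner, only a lower bracket of the optimal value function is needed (Theorem 2). Both bounds are sharp in the sense of Proposition 2.
- For environments with concentrated transitions, adding a small random set of test functions makes the approximation term second order, apart from the tail probability (Theorem 3).
- For this class, with normalized values and enough states and test functions, we determine up to a universal constant the best guarantee available from bounded test functions fixed in advance (Theorem 4).
- For a class of factored environments on $D$ bits, $O(D^2)$ test functions give bracket gaps that uniform approximation can match only with $2^{\Omega(\sqrt D)}$ functions (Proposition 4).

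All proofs are in Appendix A.1.

## 2 Background

The environment is a Markov decision process (MDP) with a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, real rewards, and discount $\gamma\in(0,1)$. A model $\tilde m$ is another choice of rewards and transitions. Let $\Pi_{\rm all}$ be the set of stationary policies and $\Pi_{\rm det}$ the deterministic ones. A policy $\pi$ has Bellman operator $\mathcal T_\pi$ and value $v_\pi$. We write $\pi_*$ for an optimal policy and $v_*$ for its value. A tilde marks the corresponding object in the model.

Fix an order $k\ge1$ and put
$$H=\frac1{1-\gamma^k}.$$
Let $p^k_{\pi,s}$ be the law of the environment's state after $k$ steps of $\pi$ from $s$. We write $\mathcal P(\mathcal S)$ for the distributions on $\mathcal S$, $\langle p,f\rangle=\sum_sp(s)f(s)$, $\|f\|=\max_s|f(s)|$, and $\operatorname{osc}(f)=\max f-\min f$. Total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Logarithms are natural.

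Given policies $\Pi$, a nonempty set of test functions $\mathcal V\subseteq\mathbb R^{\mathcal S}$ and $\epsilon\in[0,\infty)$, the AVE class is
$$\mathcal M^k(\Pi,\mathcal V;\epsilon)=\{\tilde m:\ \|\tilde{\mathcal T}^k_\pi v-\mathcal T^k_\pi v\|\le\epsilon\ \text{ for all }\pi\in\Pi,\ v\in\mathcal V\}.\tag{1}$$
We let $\tilde m$ range over all models, so our upper bounds also hold for any restricted family.

The set $c\text{-vspan}(\mathcal V)$ consists of the finite sums $\sum_i\alpha_iv_i$ with $v_i\in\mathcal V$, $\sum_i\alpha_i=1$ and $\sum_i|\alpha_i|\le c$. Its distance to the value functions is
$$\beta_c=\sup_{\pi\in\Pi_{\rm all}}\ \inf_{u\in c\text{-vspan}(\mathcal V)}\|v_\pi-u\|.$$
Theorem 2 of Grimm et al. (2022) states that an optimal policy $\tilde\pi_*$ of any $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ satisfies
$$\|v_*-v_{\tilde\pi_*}\|\le 2H\inf_{c\ge1}\big(c\epsilon+2\gamma^k\beta_c\big).\tag{2}$$

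We also consider other ways of using a model. A *block policy* assigns a stationary policy $\pi_s$ to each state $s$. At times $0,k,2k,\dots$ it observes the current state $s$ and follows $\pi_s$ for $k$ steps. Stationary policies are a special case, and the two notions coincide when $k=1$. A *planner* is any map from models to block policies, possibly depending on $\mathcal V,\epsilon,k$ and $\gamma$. The *loss* of a policy $\pi$ is $\|v_*-v_\pi\|$.

## 3 Bracketing value functions

### 3.1 Bracket gaps

Let $\mathcal U_c$ be the set of functions obtained by adding a constant to a member of $c\text{-vspan}(\mathcal V)$.

**Definition 1.** The *upper and lower bracket gaps* of a function $f$ under $p\in\mathcal P(\mathcal S)$ are
$$\begin{aligned}
\sigma^+_\epsilon(f,p)&=\inf\{c\epsilon+\gamma^k\langle p,u-f\rangle:\ c\ge1,\ u\in\mathcal U_c,\ u\ge f\},\\
\sigma^-_\epsilon(f,p)&=\inf\{c\epsilon+\gamma^k\langle p,f-u\rangle:\ c\ge1,\ u\in\mathcal U_c,\ u\le f\}.
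\end{aligned}$$
For a policy $\pi$, set $\Sigma^\pm_\epsilon(\pi)=\max_s\sigma^\pm_\epsilon(v_\pi,p^k_{\pi,s})$.

A uniform approximation can always be shifted into a bracket.

**Property 1.** *For any $f$, $p$, $c\ge1$ and $u\in\mathcal U_c$,*
$$\sigma^\pm_\epsilon(f,p)\le c\epsilon+\gamma^k\operatorname{osc}(f-u)\le c\epsilon+2\gamma^k\|f-u\|.\tag{3}$$

There is no converse. Let $\mathcal S\subset\mathbb R$ and $\mathcal V=\{0,s,s^2\}$, and let $p$ be the point mass at $s_0$. For large $L$, the parabolas $f(s_0)\pm L(s-s_0)^2$ bracket $f$ and touch it at $s_0$. Hence $\sigma^\pm_0(f,p)=0$ for every $f$.

Bracket gaps measure exactly what the AVE constraints at one state and one policy imply about $f$. For $\rho\in\mathbb R$ and $q\in\mathcal P(\mathcal S)$, define
$$\Lambda_f(\rho,q)=\rho+\gamma^k\langle q-p,f\rangle,\qquad
\mathcal K_\epsilon(p)=\{(\rho,q):|\Lambda_v(\rho,q)|\le\epsilon\text{ for all }v\in\mathcal V\}.$$
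Here $\rho$ stands for a model's error in the $k$-step reward and $q$ for its $k$-step law.

**Proposition 1.** *For any $f$ and $p$,*
$$\sigma^+_\epsilon(f,p)=\max_{\mathcal K_\epsilon(p)}\Lambda_f,\qquad \sigma^-_\epsilon(f,p)=\max_{\mathcal K_\epsilon(p)}(-\Lambda_f).\tag{4}$$

This is a form of the classical duality for moment problems (Isii, 1962). It lets us move between AVE classes with different test functions.

**Corollary 1.** *Let $\epsilon'$ be the supremum of $\sigma^\pm_\epsilon(f,p^k_{\pi,s})$ over both signs, $f\in\mathcal V'$, $\pi\in\Pi$ and $s\in\mathcal S$. Then*
$$\mathcal M^k(\Pi,\mathcal V;\epsilon)\subseteq\mathcal M^k(\Pi,\mathcal V';\epsilon').\tag{5}$$
*If $k=1$ and $\Pi=\Pi_{\rm det}$, the inclusion fails for every smaller tolerance.*

### 3.2 Performance guarantees

**Theorem 1.** *For any $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$, and any optimal policies $\pi_*$ of the environment and $\tilde\pi_*$ of $\tilde m$,*
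$$\|v_*-v_{\tilde\pi_*}\|\le H\big(\Sigma^-_\epsilon(\pi_*)+\Sigma^+_\epsilon(\tilde\pi_*)\big).\tag{6}$$
*The right-hand side is at most that of (2), even if $\Sigma^+_\epsilon(\tilde\pi_*)$ is replaced by $\sup_\pi\Sigma^+_\epsilon(\pi)$.*

The upper gap accounts for policies that the model overrates. A planner can avoid it by relying only on values that the AVE constraints certify. For $\pi\in\Pi_{\rm det}$, define
$$\mathcal B_\pi f(s)=\sup\{\tilde{\mathcal T}^k_\pi u(s)-c\epsilon:\ c\ge1,\ u\in\mathcal U_c,\ u\le f\},\qquad
\mathcal Bf(s)=\max_{\pi\in\Pi_{\rm det}}\mathcal B_\pi f(s).$$
The *pessimistic policy* $\hat\pi$ is the block policy in which $\pi_s$ attains this maximum at $s$, when $f$ is the fixed point of $\mathcal B$.

**Theorem 2.** *For any $\tilde m\in\mathcal M^k(\Pi_{\rm det},\mathcal V;\epsilon)$, the operator $\mathcal B$ is a $\gamma^k$-contraction, and for any deterministic optimal policy $\pi_*$,*
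$$\|v_*-v_{\hat\pi}\|\le H\,\Sigma^-_{2\epsilon}(\pi_*).\tag{7}$$

When $k=1$ and $\mathcal V$ is finite, $\hat\pi$ is stationary and each backup is one linear program per state and action. We make no claim of efficiency for $k>1$.

Neither theorem loses a constant factor. To state this for every order, we use $k$ copies of the state space:
$$\bar{\mathcal S}=\mathcal S\times\{1,\dots,k\},\qquad
\bar{\mathcal V}=\{(s,j)\mapsto\gamma^{k-j}v(s)+h_j:\ v\in\mathcal V,\ h\in\mathbb R^k\}.$$
For $k=1$, these give the original state space and the original AVE class.

**Proposition 2.** *Fix any $\mathcal V$, $\epsilon$, $k$, $f$ and $p$. The following hold on $\bar{\mathcal S}$, with models in $\mathcal M^k(\Pi_{\rm all},\bar{\mathcal V};\epsilon)$.*

1. *There are a two-action environment, a model, and optimal policies of each for which both sides of (6) equal $H(\sigma^-_\epsilon(f,p)+\sigma^+_\epsilon(f,p))$.*
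2. *For any action set and any planner, there are an environment and a model for which the right-hand side of (7) is at most $H\sigma^-_{2\epsilon}(f,p)$, while the planner loses at least $(1-n/|\mathcal A|)H\sigma^-_{2\epsilon}(f,p)$.*

## 4 Test functions chosen before the environment

We now fix $\mathcal V$ without knowing the rewards or the transitions. In this setting, (2) has an error floor unless there is nearly one test function per state. Call an environment *normalized* if $\operatorname{osc}(v_\pi)\le1$ for all $\pi\in\Pi_{\rm det}$.

**Proposition 3.** *If $\mathcal V$ has at most $n-2$ nonzero members, there is a normalized deterministic environment in which $\|v_*-u\|\ge\frac12$ for every $u\in\operatorname{span}(\mathcal V)$. In that environment the right-hand side of (2) is at least $2\gamma^kH$, even at $\epsilon=0$.*

### 4.1 Concentrated transitions

For $1\le b\le n$, let $\tau_b(p)$ be the mass of $p$ outside its $b$ most likely states. An environment is *$(b,\tau)$-concentrated* if $\tau_b(p^k_{\pi,s})\le\tau$ for all $s$ and all $\pi\in\Pi_{\rm det}$. The likely states are unknown and may vary with $s$ and $\pi$. The model need not be concentrated.

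Deterministic environments are $(1,0)$-concentrated at every order. If each state-action pair has at most $B$ successors, one may take $b=\min\{n,B^k\}$ and $\tau=0$.

For a budget of $d$ nonzero test functions, define
$$N=b\log\frac{en}b,\qquad \kappa=\max\left\{1,\sqrt{\frac b{\log(2+d/N)}}\right\}.$$
Let $C_0=2^{40}$. We have not optimized the numerical constants.

**Theorem 3.** *Let $d\ge C_0N$, and let $\phi_1,\dots,\phi_d:\mathcal S\to\{-1,1\}$ be independent and uniformly random. With probability at least $1-e^{-N}$, the following holds simultaneously for all $k,\gamma,\epsilon,\tau$, all $\mathcal V\supseteq\{0,\phi_1,\dots,\phi_d\}$ and all $(b,\tau)$-concentrated environments. Put*
$$\zeta=\min\{\gamma^k,\ 2\gamma^k\tau+272\,\kappa\epsilon\}.$$
*Then every optimal policy $\tilde\pi_*$ of every $\tilde m\in\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ satisfies*
$$\|v_*-v_{\tilde\pi_*}\|\le2H\inf_{c\ge1}\big(c\epsilon+2\zeta\beta_c\big).\tag{8}$$
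*If the environment is normalized, the loss is also at most $2H(\epsilon+\zeta)$.*

Equation (8) is (2) with the coefficient $\gamma^k$ replaced by $\zeta$. When $\tau=0$, the approximation error enters only through the product $\epsilon\beta_c$, so the floor disappears. For example, $O(\log n)$ fixed functions guarantee loss $O(H\epsilon)$ in every normalized deterministic environment. Proposition 3 shows that (2) cannot give this with fewer than $n-1$ functions.

The next theorem shows that the guarantee for normalized environments has the right dependence on all its parameters.

**Theorem 4.** *Let $\epsilon,\tau\in[0,1]$, $d\ge1$ and $n\ge16k^2b$. If $\tau>0$, assume also that $n\ge k(d+3)$. Define*
$$R=\frac{\epsilon+\min\{\gamma^k,\ \gamma^k\tau+\kappa\epsilon\}}{1-\gamma^k}.\tag{9}$$
*For any $\mathcal V=\{0,\phi_1,\dots,\phi_d\}$ with $\|\phi_i\|\le1$ and any planner, there are a normalized, $(b,\tau)$-concentrated, two-action environment and a model in $\mathcal M^k(\Pi_{\rm all},\mathcal V;\epsilon)$ on which the planner loses at least $R/842$.*

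*If $b\ge3$ and $d\le N/192$, the same holds with $\kappa$ replaced by $\sqrt b\,\exp(N/(64d))$.*

For $d\ge C_0N$, Theorem 3 gives loss at most $544R$. In the range common to the two theorems, the minimax loss over test functions and planners is therefore $\Theta(R)$. Random signs and ordinary planning in the model achieve it. When $d$ is far below $N$, the last statement shows that the amplification of small tolerances grows exponentially in $N/d$.

### 4.2 Diffuse transitions

Theorem 3 works by forcing the model's $k$-step laws to be close to the true ones. Bracket gaps can also be small when the laws are far apart.

Let $k=1$ and $\mathcal S=\{-1,1\}^D$. Let $\mathcal Q$ consist of the zero function, the coordinates $s_i$, and the products $s_is_j$ for $i<j$. Let $\mathcal F$ be the convex hull of the functions $s\mapsto g(w\cdot s)$, where $g$ is 1-Lipschitz and $\max_i|w_i|\le1/D$.

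**Proposition 4.**

1. *Let $\mathcal V=\mathcal Q$. If the coordinates are pairwise independent under $p$, then every $f\in\mathcal F$ satisfies*
$$\sigma^\pm_\epsilon(f,p)\le\epsilon+\sqrt{6\gamma\epsilon}+2\gamma/\sqrt D.\tag{10}$$
2. *For any integer $1\le t\le D$ and any linear space of functions of dimension at most $2^{t-1}$, some $f\in\mathcal F$ is at uniform distance at least $1/(3t)$ from that space.*

Suppose that $v_*\in\mathcal F$ and that the next-state bits are pairwise independent given the state and action. With $\mathcal V=\mathcal Q$ and $\epsilon\le1$, Theorem 2 gives loss
$$O\big((\sqrt\epsilon+D^{-1/2})/(1-\gamma)\big).$$
Theorem 1 gives the same order for a deterministic $\tilde\pi_*$ whose true value also lies in $\mathcal F$.

Every $f\in\mathcal F$ can be the optimal value under any dynamics: take $r(s,a)=f(s)-\gamma\mathbb E[f(S')\mid s,a]$. By part 2, achieving $\beta_c=O(D^{-1/2})$ throughout this class requires $2^{\Omega(\sqrt D)}$ test functions, whereas $|\mathcal Q|=O(D^2)$.

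These constraints need not identify the dynamics. If $p$ is uniform, Carathéodory's theorem gives a distribution on at most $|\mathcal Q|$ states with the same expectations on $\mathcal Q$. Its total variation distance from $p$ is at least $1-|\mathcal Q|2^{-D}$.

## 5 Related work

Our starting point is Grimm et al. (2022). The passage from policy evaluation errors to planning loss in Theorem 1 follows their argument; the change is in how the evaluation errors are controlled.

Value-aware model learning (Farahmand et al., 2017) and the bounds of Ávila Pires and Szepesvári (2016) measure model error directly on value functions. Voloshin et al. (2021) include a misspecification term for functions outside their test class. The closest analogue of the product in (8) is due to Rakhsha et al. (2024). For a particular one-step model correction, they multiply the uniform approximation error of $v_*$ by the error of a prior model, which must be sufficiently accurate. In (8), the small factor follows from the AVE constraints and concentration, and it applies to every model in the class.

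Letcher et al. (2026) study when goal-conditioned action values identify the transition kernel. They show in particular that $2b-1$ generic goals suffice in MDPs with at most $b$ successors per state-action pair. Theorems 3 and 4 concern planning loss at positive tolerance, allow arbitrary models, and give matching rates in the number of test functions.

Controlling positive operators through a few test functions goes back to Korovkin (1953), and the proof of (10) follows the quantitative argument of Shisha and Mond (1968). The duality between bracketing and moment matching appears in Isii (1962) and, for bounded independence, in Bazzi (2009). Braverman et al. (2020) relate the values of MDPs to low-order transition moments under smoothness conditions. The orthogonality argument in Proposition 4 is of the kind used by Barron (1993).

The operator $\mathcal B$ is a robust Bellman operator in the sense of Iyengar (2005) and Nilim and El Ghaoui (2005). Optimizing certified lower bounds in approximate dynamic programming was studied by Petrik and Zilberstein (2011) and Petrik (2012).

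Theorem 3 draws on sparse recovery of nonnegative vectors (Donoho and Tanner, 2005). Dirksen et al. (2018) obtain noise amplification $O(\sqrt b)$ under sup-norm noise from $O(N)$ measurements. The additional square-root logarithm in $\kappa$, which we need to match the lower bound, parallels the geometry of random polytopes (Litvak et al., 2005). Our proof combines a block argument of Montgomery-Smith (1990) with Maurey's sampling method (Pisier, 1981). The lower bound uses the entropy method of discrepancy theory (Spencer, 1985). Do Ba et al. (2010) give related lower bounds for sparse recovery.

## 6 Conclusion

Test functions can certify a model for planning without approximating the value functions. It is enough that they bracket those functions tightly under the environment's transitions. This gives a bound that is never worse than (2), and it leads to the minimax rate (9) for normalized, concentrated environments in the stated range.

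Several questions remain. We have no matching upper bound for $d<C_0N$. Theorem 4 does not cover test functions adapted to the environment, restricted model families, or agents that keep learning while they act. Finally, we retain the assumption that the AVE constraints hold at every state.

## References

- B. Ávila Pires and C. Szepesvári. Policy error bounds for model-based reinforcement learning with factored linear models. COLT, 2016.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- A. Braverman, I. Gurvich and J. Huang. On the Taylor expansion of value functions. *Oper. Res.*, 2020.
- S. Dirksen, G. Lecué and H. Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. *IEEE Trans. Inf. Theory*, 2018. arXiv:1504.05073.
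- K. Do Ba, P. Indyk, E. Price and D. Woodruff. Lower bounds for sparse recovery. SODA, 2010.
- D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.
- A. Farahmand, A. Barreto and D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.
- C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.
- C. Grimm, A. Barreto, G. Farquhar, D. Silver and S. Singh. Proper value equivalence. NeurIPS, 2021.
- C. Grimm, A. Barreto and S. Singh. Approximate value equivalence. NeurIPS, 2022.
- K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.*, 1962.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- P. Korovkin. On convergence of linear positive operators in the space of continuous functions. *Dokl. Akad. Nauk SSSR*, 1953.
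- A. Letcher, M. Fellows, A. Goldie, J. Richens, J. Foerster and O. Richardson. Inverting the Bellman equation: from Q-values to world models. arXiv:2606.21173, 2026.
- A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 1990.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- M. Petrik. Approximate dynamic programming by minimizing distributionally robust bounds. ICML, 2012.
- M. Petrik and S. Zilberstein. Robust approximate bilinear programming for value function approximation. *JMLR*, 2011.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh and A. Farahmand. Maximum entropy model correction in reinforcement learning. ICLR, 2024.
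- O. Shisha and B. Mond. The degree of convergence of sequences of linear positive operators. *PNAS*, 1968.
- J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.
- C. Voloshin, N. Jiang and Y. Yue. Minimax model learning. AISTATS, 2021.

## A Appendix

### A.1 Proofs

Each result is recalled briefly before its proof, with the hypotheses given in the main text.

**Property 1.** *Every $u\in\mathcal U_c$ gives the bounds (3).*

*Proof.* The functions $u+\max(f-u)$ and $u+\min(f-u)$ belong to $\mathcal U_c$. They lie above and below $f$, respectively. Each differs from $f$ by at most $\operatorname{osc}(f-u)\le2\|f-u\|$. □

**Proposition 1.** *The bracket gaps satisfy $\sigma^\pm_\epsilon(f,p)=\max_{\mathcal K_\epsilon(p)}(\pm\Lambda_f)$.*

*Proof.* The set $\mathcal K_\epsilon(p)$ contains $(0,p)$. It is compact because $\mathcal V$ is nonempty. If $u=\sum_i\alpha_iv_i+t\in\mathcal U_c$, then $\Lambda_u=\sum_i\alpha_i\Lambda_{v_i}$, because $\sum_i\alpha_i=1$ and $\langle q-p,1\rangle=0$. Thus
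$$|\Lambda_u|\le c\epsilon\quad\text{on }\mathcal K_\epsilon(p).\tag{11}$$
If also $u\ge f$, then on $\mathcal K_\epsilon(p)$,
$$\Lambda_f=\Lambda_u-\gamma^k\langle q,u-f\rangle+\gamma^k\langle p,u-f\rangle\le c\epsilon+\gamma^k\langle p,u-f\rangle.$$
Hence $\max\Lambda_f\le\sigma^+_\epsilon(f,p)$.

For the reverse inequality, first let $\mathcal V$ be finite. Linear programming duality gives
$$\max_{\mathcal K_\epsilon(p)}\Lambda_f=\min_{\alpha\in\mathbb R^{\mathcal V}}\Big\{\epsilon\|\alpha\|_1+\sup_{\rho\in\mathbb R,\ q\in\mathcal P(\mathcal S)}\Big[\Big(1-\sum_v\alpha_v\Big)\rho+\gamma^k\langle q-p,f-u_\alpha\rangle\Big]\Big\},$$
where $u_\alpha=\sum_v\alpha_vv$. The supremum is finite only when $\sum_v\alpha_v=1$. It then equals $\gamma^k\langle p,u-f\rangle$, with $u=u_\alpha+\max(f-u_\alpha)$. This $u$ lies above $f$ and belongs to $\mathcal U_c$ for $c=\|\alpha\|_1\ge1$. The minimum is therefore at least $\sigma^+_\epsilon(f,p)$.

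For infinite $\mathcal V$, take $t>\max_{\mathcal K_\epsilon(p)}\Lambda_f$. By compactness, the constraints from some finite nonempty $\mathcal V_0\subseteq\mathcal V$ already exclude $\Lambda_f\ge t$. The finite case gives a bracket of cost less than $t$. Now let $t$ decrease to the maximum.

The identity for $\sigma^-_\epsilon$ follows by replacing $f$, $\mathcal V$ and $\rho$ by their negatives. □

**Corollary 1.** *The inclusion (5) holds, and its tolerance is minimal when $k=1$ and $\Pi=\Pi_{\rm det}$.*

*Proof.* Fix $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$, $\pi\in\Pi$ and $s$. Let $p=p^k_{\pi,s}$, let $q$ be the model's corresponding law, and let $\rho=\tilde{\mathcal T}^k_\pi0(s)-\mathcal T^k_\pi0(s)$. For every $f$,
$$\tilde{\mathcal T}^k_\pi f(s)-\mathcal T^k_\pi f(s)=\Lambda_f(\rho,q).$$
In particular $(\rho,q)\in\mathcal K_\epsilon(p)$, and Proposition 1 yields
$$-\sigma^-_\epsilon(f,p^k_{\pi,s})\le\tilde{\mathcal T}^k_\pi f(s)-\mathcal T^k_\pi f(s)\le\sigma^+_\epsilon(f,p^k_{\pi,s}).\tag{12}$$
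This proves the inclusion.

Now let $k=1$ and let $\pi$ be deterministic. Given $(\rho,q)\in\mathcal K_\epsilon(p^1_{\pi,s})$, change the environment only at $(s,\pi(s))$, adding $\rho$ to the reward and replacing the transition by $q$. The result lies in $\mathcal M^1(\Pi_{\rm det},\mathcal V;\epsilon)$. By Proposition 1, either side of (12) can be attained in this way. □

**Theorem 1.** *The loss of $\tilde\pi_*$ satisfies (6), which implies (2).*

*Proof.* Apply (12) with $f=v_\pi$. Since $\mathcal T^k_\pi v_\pi=v_\pi$,
$$v_\pi-\Sigma^-_\epsilon(\pi)\le\tilde{\mathcal T}^k_\pi v_\pi\le v_\pi+\Sigma^+_\epsilon(\pi).$$
The operator $\tilde{\mathcal T}^k_\pi$ is monotone, and adding a constant $t$ to its argument adds $\gamma^kt$ to its value. Iterating and passing to the limit gives
$$v_\pi-H\Sigma^-_\epsilon(\pi)\le\tilde v_\pi\le v_\pi+H\Sigma^+_\epsilon(\pi).$$
Consequently,
$$v_*-H\Sigma^-_\epsilon(\pi_*)\le\tilde v_{\pi_*}\le\tilde v_{\tilde\pi_*}\le v_{\tilde\pi_*}+H\Sigma^+_\epsilon(\tilde\pi_*).$$
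As $v_{\tilde\pi_*}\le v_*$, this proves (6). Property 1 gives $\Sigma^\pm_\epsilon(\pi)\le c\epsilon+2\gamma^k\beta_c$ for every $\pi$ and $c$, which proves the comparison with (2). □

**Theorem 2.** *The operator $\mathcal B$ is a contraction, and $\hat\pi$ satisfies (7).*

*Proof.* By (11), $\|\tilde{\mathcal T}^k_\pi u-\mathcal T^k_\pi u\|\le c\epsilon$ for $u\in\mathcal U_c$ and $\pi\in\Pi_{\rm det}$. If also $u\le f$, then
$$\mathcal T^k_\pi f(s)-2c\epsilon-\gamma^k\langle p^k_{\pi,s},f-u\rangle\le\tilde{\mathcal T}^k_\pi u(s)-c\epsilon\le\mathcal T^k_\pi f(s).$$
Such $u$ exist because $\mathcal U_c$ is closed under adding constants. Taking suprema gives
$$\mathcal T^k_\pi f(s)-\sigma^-_{2\epsilon}(f,p^k_{\pi,s})\le\mathcal B_\pi f(s)\le\mathcal T^k_\pi f(s).\tag{13}$$

By its definition, $\mathcal B$ is monotone and satisfies $\mathcal B(f+t)=\mathcal Bf+\gamma^kt$ for constants $t$. It is therefore a $\gamma^k$-contraction. Let $\underline v$ be its fixed point.

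The value $v_{\hat\pi}$ is the fixed point of the monotone contraction $\mathcal Gf(s)=\mathcal T^k_{\pi_s}f(s)$. The right inequality of (13) gives $\underline v\le\mathcal G\underline v$, so $\underline v\le v_{\hat\pi}$. The left inequality gives $\mathcal Bv_*\ge v_*-\Sigma^-_{2\epsilon}(\pi_*)$, and iteration gives $\underline v\ge v_*-H\Sigma^-_{2\epsilon}(\pi_*)$. Since $v_{\hat\pi}\le v_*$, the claim follows. □

**Proposition 2.** *On $\bar{\mathcal S}$, (6) can hold with equality, and no planner improves on (7) by more than the factor $1-n/|\mathcal A|$ in the worst case.*

*Proof.* Given a pair $(\rho_a,q_a)$ for each action, define an MDP as follows.

- For $j<k$, state $(s,j)$ moves to $(s,j+1)$ with zero reward.
- At $(s,k)$, action $a$ pays $f(s)+\rho_a$ and moves to $(S',1)$, where $S'\sim q_a$.

Put $g_a=\rho_a+\gamma^k\langle q_a,f\rangle$. If $A_t$ denotes the action at time $t$, the return of any policy from $(s,k)$ is
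$$f(s)+\sum_{i\ge0}\gamma^{ki}\,\mathbb E[g_{A_{ki}}].\tag{14}$$

Compare two such MDPs, with pairs $(\rho_a,q_a)$ and $(\rho'_a,q'_a)$. Apply their $k$-step operators at $(s,j)$ to a member of $\bar{\mathcal V}$ built from $v$. The difference is $\gamma^{k-j}$ times an average over actions of
$$\rho_a-\rho'_a+\gamma^k\langle q_a-q'_a,v\rangle.$$
The MDPs are therefore AVE at tolerance $\epsilon$ whenever all these numbers have absolute value at most $\epsilon$.

Next, let $\pi$ always take an action $a$ with $q_a=p$. Its value is $\gamma^{k-j}(f(s)+Hg_a)$, and its $k$-step law from $(s,j)$ is $p$ on copy $j$. A bracket $u\in\mathcal U_c$ of $f$ gives the bracket $\gamma^{k-j}(u(s)+Hg_a)$ of this value, with the same $c$ and no larger gap. Hence, for every $\epsilon'\ge0$,
$$\Sigma^\pm_{\epsilon'}(\pi)\le\sigma^\pm_{\epsilon'}(f,p).\tag{15}$$

1. Let $(\rho^\pm,q^\pm)$ attain the two maxima in (4), and put $G=\sigma^+_\epsilon(f,p)+\sigma^-_\epsilon(f,p)$. Give the environment the pairs $(G,p)$ and $(0,p)$. Give the model the pairs $(G+\rho^-,q^-)$ and $(\rho^+,q^+)$. The model is AVE, and its two values of $g_a$ coincide. By (14), always taking the second action is optimal in the model and loses $HG$ in the environment. By (15), the right-hand side of (6) is at most $HG$, so equality holds.

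2. Let $(\rho,q)\in\mathcal K_{2\epsilon}(p)$ attain $\sigma^-_{2\epsilon}(f,p)$. Give every action of the model the pair $(\rho/2,(p+q)/2)$. In environment $m_a$, give action $a$ the pair $(0,p)$ and all other actions the pair $(\rho,q)$. The model is AVE at tolerance $\epsilon$ to every $m_a$. Always taking $a$ is optimal in $m_a$, so (15) bounds the right-hand side of (7) as claimed.

   Let $x(a\mid s)$ be the probability that the planner's output takes $a$ when a block starts at $(s,k)$. Since $\sum_a\sum_sx(a\mid s)=n$, some $a$ has $x(a\mid s)\le n/|\mathcal A|$ for every $s$. By (14), the loss in $m_a$ is at least $(1-n/|\mathcal A|)H\sigma^-_{2\epsilon}(f,p)$. □

**Proposition 3.** *With at most $n-2$ nonzero test functions, $v_*$ can be at distance at least $\frac12$ from their span.*

*Proof.* Some nonzero vector in $\mathbb R^{\mathcal S}$ is orthogonal to $\mathcal V$ and to the constants. Normalize its positive and negative parts to obtain distributions $\mu,\nu$ with disjoint supports and $\langle\mu-\nu,v\rangle=0$ for all $v\in\mathcal V$. Let $f$ be the indicator of the support of $\mu$. For $u\in\operatorname{span}(\mathcal V)$,
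$$1=\langle\mu-\nu,f-u\rangle\le2\|f-u\|.$$
Take any deterministic dynamics, and let a transition from $s$ to $s'$ pay $f(s)-\gamma f(s')$. Every policy has value $f$. The environment is therefore normalized, and $\beta_c\ge\frac12$ for every $c$. □

Theorem 3 rests on the following estimate.

**Lemma 1.** *Let $d\ge C_0N$ and let $\phi_1,\dots,\phi_d$ be independent uniformly random sign functions. With probability at least $1-e^{-N}$, all $p,q\in\mathcal P(\mathcal S)$ satisfy*
$$\mathrm{TV}(p,q)\le\max\Big\{2\tau_b(p),\ 136\,\kappa\max_i|\langle q-p,\phi_i\rangle|\Big\}.$$

*Proof.* Set
$$j=\min\{b,\lfloor\tfrac18\log(d/N)\rfloor\},\qquad \eta=\tfrac1{24}\sqrt{j/b},\qquad M=2^{14}b.$$
Since $d/N\ge2^{40}$, we have $j\ge1$ and $de^{-4j}\ge\sqrt{dN}\ge2^{20}N$. Also $\lfloor\frac18\log(d/N)\rfloor\ge\frac1{32}\log(2+d/N)$. Thus $b/j\le32\kappa^2$ and $1/\eta\le136\kappa$.

*Step 1: a finite family.* Let $Y$ consist of the differences $y$ of two empirical distributions, each of $M$ points, such that $\sum_{s\in S}|y(s)|\ge\frac14$ for some set $S$ of $b$ states. The number of empirical distributions is
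$$\binom{n+M-1}M\le(2en/b)^M\le(en/b)^{2M}.$$
Hence $|Y|\le\exp(2^{16}N)$.

*Step 2: many test functions detect each $y\in Y$.* Split $S$ into $j$ blocks of size at most $\lceil b/j\rceil\le2b/j$. For a block $B$ and a random sign function $\phi$, the variable $X_B=\sum_{s\in B}y(s)\phi(s)$ is symmetric. It has $\mathbb EX_B^2=\|y_B\|_2^2$ and $\mathbb EX_B^4\le3\|y_B\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\big(X_B\ge\tfrac12\|y_B\|_2\big)\ge\tfrac12\cdot\tfrac{(3/4)^2}3=\tfrac3{32}.$$
The sum over states outside $S$ is nonnegative with probability at least $\frac12$. These $j+1$ events are independent. With probability at least $\frac12(3/32)^j\ge e^{-4j}$ they all occur, and then
$$\langle y,\phi\rangle\ge\frac12\sum_B\|y_B\|_2\ge\frac12\sqrt{\frac j{2b}}\cdot\frac14\ge2\eta.$$
By Chernoff's bound and a union bound, except with probability $|Y|\exp(-de^{-4j}/8)\le e^{-N}$,
$$\#\{i:\langle y,\phi_i\rangle\ge2\eta\}\ge\tfrac12de^{-4j}\quad\text{for every }y\in Y.\tag{16}$$
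Fix test functions satisfying (16).

*Step 3: arbitrary distributions.* Suppose $t=\mathrm{TV}(p,q)>2\tau_b(p)$. Write $q-p=tx$ with $x=x^+-x^-$, where $x^\pm$ are distributions with disjoint supports. Let $S$ contain the $b$ most likely states under $p$. Since $tx^-\le p$, we have $x^-(S)>\frac12$.

Draw $M$ independent samples from each of $x^+$ and $x^-$. Let $y=\hat x^+-\hat x^-$ be the difference of the empirical distributions. Hoeffding's inequality gives
$$\Pr\big(\hat x^-(S)<\tfrac14\big)\le e^{-M/8}<\tfrac12,\qquad
\Pr\big(|\langle y-x,\phi_i\rangle|>\eta\big)\le2e^{-\eta^2M/4}\le2e^{-7j}.$$
By Markov's inequality, with probability at least $\frac12$, at most $4de^{-7j}$ indices have $|\langle y-x,\phi_i\rangle|>\eta$. Some outcome has both this property and $\hat x^-(S)\ge\frac14$. For that outcome $y\in Y$, because the two supports are disjoint.

Since $4e^{-7j}<\frac12e^{-4j}$, (16) supplies an index with $\langle y,\phi_i\rangle\ge2\eta$ and $|\langle y-x,\phi_i\rangle|\le\eta$. For that index, $\langle q-p,\phi_i\rangle\ge t\eta\ge t/(136\kappa)$. □

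**Theorem 3.** *With the stated probability, random test functions give (8), and give loss at most $2H(\epsilon+\zeta)$ in normalized environments.*

*Proof.* Work on the event of Lemma 1. Let $\tau_b(p)\le\tau$ and $(\rho,q)\in\mathcal K_\epsilon(p)$. Since $0\in\mathcal V$, we have $|\rho|\le\epsilon$. Hence $\gamma^k|\langle q-p,\phi_i\rangle|\le2\epsilon$ for all $i$. Lemma 1 and $\mathrm{TV}\le1$ give $\gamma^k\mathrm{TV}(p,q)\le\zeta$.

For $u\in\mathcal U_c$, write $\Lambda_f=\Lambda_u+\gamma^k\langle q-p,f-u\rangle$. We have $|\langle q-p,f-u\rangle|\le\mathrm{TV}(p,q)\operatorname{osc}(f-u)$. By (11) and Proposition 1,
$$\sigma^\pm_\epsilon(f,p)\le c\epsilon+\zeta\operatorname{osc}(f-u).$$
For deterministic $\pi$ it follows that $\Sigma^\pm_\epsilon(\pi)\le c\epsilon+2\zeta\beta_c$. In a normalized environment, taking $u=0$ and $c=1$ gives $\Sigma^\pm_\epsilon(\pi)\le\epsilon+\zeta$. Choosing $\pi_*$ deterministic, Theorem 1 proves both claims for deterministic $\tilde\pi_*$.

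The optimal policies of $\tilde m$ are exactly those supported on its greedy actions. In the environment restricted to these actions, some deterministic policy minimizes the value at all states simultaneously. Its loss is at least that of any optimal policy of $\tilde m$, so the claims extend to stochastic $\tilde\pi_*$. □

For the lower bound we need sparse distributions that given test functions barely distinguish.

**Lemma 2.** *Let $\ell\ge1$ and $w\ge16$ be integers, let $\phi_1,\dots,\phi_d$ map a set of $\ell w$ points into $[-1,1]$, and let $0<h\le\ell\log w/(8d)$. There are distributions $\mu,\nu$ with disjoint supports, each of size at most $\ell$, such that*
$$\max_i|\langle\mu-\nu,\phi_i\rangle|\le2\lambda/\sqrt\ell,\qquad\text{where }\lambda=\sqrt{32\log(2+3/h)}.$$
*If $h\ge3$, one may instead take $\lambda=5e^{1-h}$.*

*Proof.* Split the points into $\ell$ groups of size $w$. Select one point $\xi_g$ from each group, uniformly and independently, and define
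$$Z_i=\ell^{-1/2}\sum_{g=1}^\ell\big(\phi_i(\xi_g)-\mathbb E\phi_i(\xi_g)\big).$$
Then $\mathbb EZ_i^2\le1$, and Hoeffding's inequality gives $\Pr(|Z_i|\ge t)\le2e^{-t^2/2}$.

Let $J_i$ be the integer nearest to $Z_i/\lambda$, with a fixed rule for ties. We have $|J_i|\le(2|Z_i|/\lambda)\mathbf 1\{|Z_i|\ge\lambda/2\}$. By the Cauchy–Schwarz inequality,
$$\eta_i:=\mathbb E|J_i|\le\frac2\lambda\min\{1,\sqrt2e^{-\lambda^2/16}\}.$$

If $\eta_i=0$, the Shannon entropy $\operatorname{Ent}(J_i)$ is zero. Otherwise apply Gibbs' inequality against the law on $z\in\mathbb Z$ proportional to $(\eta_i/(1+\eta_i))^{|z|}$. Using $\log(1+x)\le\min\{x,\sqrt x\}$, we get
$$\operatorname{Ent}(J_i)\le\log(1+2\eta_i)+\eta_i\log(1+1/\eta_i)\le\min\{3\sqrt{\eta_i},\ 1+\log(1+2\eta_i)\}.$$
The first choice of $\lambda$ is at least $3$, so $\operatorname{Ent}(J_i)\le3e^{-\lambda^2/32}\le h$. The second is at most $1$, so $\operatorname{Ent}(J_i)\le1+\log(5/\lambda)=h$.

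In either case $(J_1,\dots,J_d)$ has entropy at most $dh\le\frac18\ell\log w$. One of its values therefore has probability at least $w^{-\ell/8}$ and is shared by at least $w^{7\ell/8}$ selections. At most $2^\ell w^{\ell/2}\le w^{3\ell/4}$ selections differ from a given one in at most $\ell/2$ groups. Hence two selections $\xi,\xi'$ have the same $(J_1,\dots,J_d)$ and differ in $t>\ell/2$ groups.

Let $\mu$ and $\nu$ be uniform on the points of $\xi$ and $\xi'$, respectively, in those groups. Then
$$|\langle\mu-\nu,\phi_i\rangle|=\frac{\sqrt\ell}t\,|Z_i(\xi)-Z_i(\xi')|\le\frac{2\lambda}{\sqrt\ell}.\qquad\square$$

**Theorem 4.** *In the stated range, every choice of bounded test functions and every planner incurs loss at least $R/842$ on some admissible environment and model.*

*Proof.* We construct three pairs of admissible environments $m_1,m_2$. In each pair, $m_1$ is an AVE model of both members, and it is the model given to the planner. Let $L$ be the planner's largest loss over these instances.

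*Step 1: reward errors.* Let every transition lead to one state $o$. In $m_a$, action $a$ pays $G=\epsilon(1-\gamma)H\le1$ and the other action pays zero. Both environments are deterministic and normalized. Their $k$-step operators differ by at most $G(1-\gamma^k)/(1-\gamma)=\epsilon$.

The returns of any block policy in the two environments sum to $G/(1-\gamma)=H\epsilon$, which is also the optimal value of each. Therefore
$$L\ge H\epsilon/2.\tag{17}$$

*Step 2: a layered construction.* Partition $\mathcal S$ into layers $\mathcal S_1,\dots,\mathcal S_k$ of size at least $\lfloor n/k\rfloor$, and choose $o_j\in\mathcal S_j$. Suppose that each $\mathcal S_j\setminus\{o_j\}$ carries distributions $\mu_j,\nu_j$ with disjoint supports and
$$\max_i|\langle\mu_j-\nu_j,\phi_i\rangle|\le\delta.$$
For $\theta\in[0,\frac12]$, define $m_a$ as follows.

- For $j<k$, under either action, states in the support of $\mu_j$ move according to $\mu_{j+1}$, and states in the support of $\nu_j$ move according to $\nu_{j+1}$. The other states of $\mathcal S_j$ move to $o_{j+1}$.
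- From $\mathcal S_k$, both actions move to $o_1$ with probability $1-\theta$. Otherwise action $a$ moves according to $\mu_1$ and the other action according to $\nu_1$.
- The reward is $\frac13$ on the support of $\mu_k$ and zero elsewhere.

Start a stationary policy in $\mathcal S_j$. During times $0,\dots,k-1$ it visits $\mathcal S_k$ exactly once, at time $k-j$. The two environments agree up to that time, so their expected $k$-step rewards are equal. The $k$-step law in $m_a$ is
$$(1-\theta)\mathbf 1_{o_j}+\theta\big(\alpha\mu_j+(1-\alpha)\nu_j\big),\tag{18}$$
where $\mathbf 1_{o_j}$ is a point mass and $\alpha$ is the probability of taking $a$ at that visit. Thus $m_1$ is an AVE model of both environments whenever $\gamma^k\theta\delta\le\epsilon$.

We check normalization. Let $\omega$ be the oscillation of $v_\pi$ on $\mathcal S_k$. By (18), $\omega\le\frac13+\theta\omega$, so $\omega\le\frac23$. On $\mathcal S_j$, the value is $\gamma^{k-j}$ times an average of values on $\mathcal S_k$. Those values lie in $[0,H/3]$, so the discount lowers the average by at most $(1-\gamma^k)H/3=\frac13$. Hence $\operatorname{osc}(v_\pi)\le1$.

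When a block starts at $o_k$, the planner's output takes some action $a$ with probability at most $\frac12$. Run it in $m_a$ from $o_k$. For $i\ge0$, the expected reward at time $k(i+1)$ is $\theta/3$ times the probability of taking $a$ at time $ki$. At time $ki$ the state is $o_k$ with probability at least $\frac12$, so the other action is taken with probability at least $\frac14$. Comparing with the policy that always takes $a$, the loss is at least
$$\theta\gamma^kH/12.\tag{19}$$

*Step 3: the tail term.* If $\tau>0$, each $\mathcal S_j\setminus\{o_j\}$ has at least $d+2$ states. As in the proof of Proposition 3, we can choose $\mu_j,\nu_j$ with $\delta=0$. Take $\theta=\tau/2$. By (18) the environments are $(b,\tau)$-concentrated, so (19) gives
$$L\ge H\gamma^k\tau/24.\tag{20}$$
This is trivial when $\tau=0$.

*Step 4: amplification of the tolerance.* We claim that
$$L\ge H\min\{\gamma^k,\kappa\epsilon\}/816.\tag{21}$$
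If $\kappa\le2$, this follows from (17). Otherwise $\kappa=\sqrt{b/\log(2+d/N)}$ and $b\ge3$. Put
$$\ell=\lfloor(b-1)/2\rfloor\ge b/4,\qquad w=\lceil n/(kb)\rceil.$$
The assumption $n\ge16k^2b$ gives
$$w\ge16,\qquad w^2\ge16n/b,\qquad \ell w\le\frac n{2k}+\frac b2\le\frac nk-2.$$
Thus each $\mathcal S_j\setminus\{o_j\}$ contains $\ell w$ states, and $\ell\log w\ge N/8$. Apply Lemma 2 in each layer with $h=N/(64d)$. Since $2+192x\le(2+x)^9$ for $x\ge0$,
$$\frac{2\lambda}{\sqrt\ell}\le4\sqrt{\frac{288\log(2+d/N)}b}\le\frac{68}\kappa.$$
Take $\delta=68/\kappa$ and $\theta=\min\{\frac12,\kappa\epsilon/(68\gamma^k)\}$, so that $\gamma^k\theta\delta\le\epsilon$. The law (18) has at most $2\ell+1\le b$ support points, so the environments are $(b,0)$-concentrated. Now (19) gives (21).

Combining (17), (20) and (21),
$$R\le H\big(\epsilon+\gamma^k\tau+\min\{\gamma^k,\kappa\epsilon\}\big)\le(2+24+816)L=842L.$$

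Finally, suppose that $b\ge3$ and $d\le N/192$. With the same $\ell$, $w$ and $h$, we have $h\ge3$. The second choice in Lemma 2 gives
$$\frac{2\lambda}{\sqrt\ell}\le\frac{20e^{1-h}}{\sqrt b}\le\frac{68}{\sqrt b\,e^h}.$$
The construction in Step 4 therefore works with $\sqrt b\,e^h$ in place of $\kappa$, which proves the last statement. □

**Proposition 4.** *Quadratic test functions give (10), while spaces of dimension at most $2^{t-1}$ have uniform error at least $1/(3t)$ on $\mathcal F$.*

*Proof.*

1. Let $(\rho,q)\in\mathcal K_\epsilon(p)$. Since $0\in\mathcal Q$, we have $|\rho|\le\epsilon$ and $|\langle q-p,v\rangle|\le2\epsilon/\gamma$ for all $v\in\mathcal Q$. By convexity it suffices to consider $f=g\circ y$, where $y(s)=w\cdot s$.

   Put $\bar y=\langle p,y\rangle$ and $z=(y-\bar y)^2$. Pairwise independence gives $\langle p,z\rangle\le\sum_iw_i^2\le1/D$. Up to a constant, $z$ is a linear combination of members of $\mathcal Q$ whose absolute coefficients sum to at most $\|w\|_1^2+2|\bar y|\|w\|_1\le3$. Hence $\langle q,z\rangle\le1/D+6\epsilon/\gamma$.

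   Since $|f-g(\bar y)|\le\sqrt z$, Jensen's inequality gives
$$|\langle q-p,f\rangle|\le\sqrt{\langle q,z\rangle}+\sqrt{\langle p,z\rangle}\le2/\sqrt D+\sqrt{6\epsilon/\gamma}.$$
   Proposition 1 now yields (10).

2. Choose $t$ disjoint blocks of $\lfloor D/t\rfloor$ coordinates, and put $\eta=\lfloor D/t\rfloor/D\ge1/(2t)$. Restrict attention to states that are constant on each block and equal to $1$ elsewhere. Identify them with $x\in\{-1,1\}^t$.

   For $I\subseteq\{1,\dots,t\}$, let $w$ equal $1/D$ on the blocks in $I$ and zero elsewhere. Then $w\cdot s=\eta\sum_{i\in I}x_i$. Consecutive values of this sum differ by $2\eta$, and the parity $\chi_I(x)=\prod_{i\in I}x_i$ alternates between them. By linear interpolation, $\eta\chi_I$ is the restriction of a member of $\mathcal F$.

   The $2^t$ parities form an orthonormal basis under the uniform measure. The squared norms of their projections onto a space of dimension at most $2^{t-1}$ sum to at most $2^{t-1}$. Some parity is therefore at $L_2$ distance at least $1/\sqrt2$ from the restriction of the given space. The corresponding member of $\mathcal F$ is at uniform distance at least $\eta/\sqrt2\ge1/(3t)$ from that space. □
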